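# Repairing Invalid Eliminations in Directed First-order Probabilistic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

De Salvo Braz, Roth and Amir [BRA] showed that first-order variable elimination can go wrong when the eliminated atom does not contain all the logical variables of its assertions. We ask whether such a step can be repaired by returning parfactors with more logical variables, whose potentials may depend on the population size $n$. For directed models without aggregation and with generic tables, we show that the best repair with a fixed number $r$ of logical variables has total variation error between $\Omega(n^{-r/2})$ and $O(n^{B-r/B})$. Here $B$ depends only on the model, and $r$ is at least its largest arity. The upper bound holds for all tables if predicates are at most binary. In particular, every fixed stochastic block model is within any inverse polynomial, in total variation, of an exponential random graph model of bounded order. For a single hidden cause, with positive tables and distinct rows, the optimal exponent is asymptotically $\sigma r/2$, where $\sigma$ is the Seshadri constant of the rows. For undirected models the repair can fail even with $\Omega(\sqrt n)$ logical variables.

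## 1 Introduction

Variable elimination relies on a closure property: summing a variable out of a product of factors leaves a product of factors. In the first-order setting of Poole [Poo03], factors are replaced by parfactors, each of which stands for all its groundings over a population. Closure is then no longer automatic. De Salvo Braz, Roth and Amir [BRA] exhibit the problem with the following model, given here for one disease:

$$
\begin{aligned}
&P(epi)=0.01,\\
&\forall X;\ P(sick(X)\mid epi)=0.4,\quad P(sick(X)\mid \neg epi)=0.001.
\end{aligned}\tag{1}
$$

Summing $epi$ out of each grounding separately gives a wrong answer. Their Condition 2.1 forbids this step, because the logical variable $X$ does not occur in $epi$.

One response is to choose another ordering, as they do. Another is to enlarge the language, for instance with counting formulas [MZK+08]. Neither tells us whether the forbidden step has a good answer in the original language. The erroneous output keeps the single logical variable $X$, but a parfactor may have several. *How well can the result of an invalid elimination be described by parfactors with $r$ logical variables?*

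This paper answers the question for directed models without aggregation, for almost all tables. An invalid elimination then has no exact repair with a bounded number of logical variables. Yet error $n^{-c}$ is attainable for every $c$, and takes $\Theta(c)$ logical variables as $c$ grows (Theorem 3.1). For models shaped like (1), with any finite ranges, we determine the constant of proportionality. It turns out to be an invariant from algebraic geometry (Theorem 3.2). In (1) itself, four logical variables leave a constant error and eight leave $\Theta(1/n)$. Finally, we show that the restriction to directed models cannot be dropped (Theorem 3.3).

Earlier work on the expressiveness of undirected relational models has mostly concerned exact representation, either of aggregators [BP15] or of families that are consistent across population sizes [SR13, JS18, MS22]. The closest approximate results concern graphs. Lovász and Sós [LS08] show that the graph limit of a block model is determined by finitely many subgraph densities, and our way of recovering hidden values from such densities follows that theory. Chatterjee and Diaconis [CD13] describe exponential random graphs in cut distance. Eldan and Gross [EG18] approximate them by mixtures of block models, up to changing a small fraction of the edges. Corollary 3.1 goes in the opposite direction, and holds in total variation.

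## 2 Examples and motivation

### 2.1 An invalid elimination

In (1), the erroneous step returns the assertion $P(sick(X))=0.00499$. It makes people independent, so that two given people are both sick with probability about $0.000025$ instead of $0.0016$.

Let $x$ be the fraction of the $n$ people who are sick. Put $p_1=0.001$, $p_2=0.4$, $\pi_1=0.99$, $\pi_2=0.01$, and $\ell_i(x)=x\log p_i+(1-x)\log(1-p_i)$. The true probability of an assignment is

$$\pi_1e^{n\ell_1(x)}+\pi_2e^{n\ell_2(x)}.$$

A positive parfactor with $r$ logical variables gives it weight $e^{ng(x)}$, where $g$ is a polynomial of degree at most $r$. So $g$ has to imitate, roughly, the maximum of two linear functions.

### 2.2 A repair with eight logical variables

No polynomial of fixed degree does this everywhere. However, $x$ is typically within $O(n^{-1/2})$ of $p_1$ or $p_2$. The polynomial must be accurate there, and elsewhere it only has to avoid being too large.

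Let $g_0$, of degree at most seven, agree with $\ell_i+(\log\pi_i)/n$ up to the third derivative at $p_i$, for $i=1,2$. Put

$$g(x)=g_0(x)-\lambda(x-p_1)^4(x-p_2)^4.$$

For a large constant $\lambda$, no assignment receives more weight than its true probability. On a typical assignment the error in $ng$ is of order $n\cdot(n^{-1/2})^4=1/n$. Section 3.6 proves that this is the order of the total variation error.

### 2.3 Many hidden variables

In general we eliminate polynomially many ground variables at once, and the remaining ones are not summarized by a single count. We will estimate each hidden value by a polynomial in the remaining variables and substitute the estimates into the joint log-probability. As above, the substitution must err in one direction only, so that atypical assignments cannot collect mass.

## 3 Formalization

### 3.1 Basic Definitions

#### 3.1.1 Syntax

There is one type, with $n$ individuals. Each predicate has a finite range $\{0,1,\dots\}$ of at least two values. The arguments of an atom are distinct, and the *support* of a ground atom is the set of its arguments. An atom is *over* a set $S$ if its support is contained in $S$.

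**Definition 3.1.** A *directed model* is a finite list of predicates with one assertion for each:

$$\forall\text{ distinct }X_1,\dots,X_j;\quad P\big(p(X_1,\dots,X_j)\mid A_1,\dots,A_l\big).$$

The parents $A_i$ are distinct atoms of earlier predicates, with arguments among $X_1,\dots,X_j$. The conditional probability tables do not depend on $n$. We write $k$ for the largest arity.

The grounding is a Bayesian network, and the restriction on parents is what we mean by the absence of aggregation. A statement holds for *generic* tables if it holds for all positive tables outside the zero set of some polynomial that does not vanish on all tables.

**Definition 3.2.** An *elimination* is a set of predicates to be summed out. We assume that each is an ancestor of a remaining predicate, since the others can simply be deleted. An eliminated predicate is *shared* if it is a parent of a predicate of larger arity. The elimination is *valid* if no predicate is shared.

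Thus an elimination is valid when every eliminated atom contains all the logical variables of the assertion in which it occurs. This is Condition 2.1 of [BRA].

#### 3.1.2 Semantics

Let $R$ denote the remaining ground atoms and $H$ those of the shared predicates.

**Definition 3.3.** A *model with $r$ logical variables* is a set of parfactors on the remaining predicates. Each has at most $r$ logical variables, equality or disequality constraints, no constant symbols, and a non-negative potential that may depend on $n$. Its distribution $Q$ is the normalized product of all groundings. The *repair error* is

$$e_r(n)=\inf_Q\ \mathrm{TV}(P,Q),\qquad \mathrm{TV}(P,Q)=\tfrac12\sum_R|P(R)-Q(R)|.$$

By continuity, positive potentials suffice for the infimum. A function has *order* $r$ if it is a sum of functions, each depending only on the atoms over some set of at most $r$ individuals. Orders add under multiplication.

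For $n\ge r$, a positive $Q$ comes from a model with $r$ logical variables exactly when $\log Q$ has order $r$ and is invariant under permutations of the population. Indeed, averaging over permutations writes such a function as the sum of one function $\kappa$ over all $r$-tuples of distinct individuals, and we take the potential $e^\kappa$.

Let $\omega_S$ list the atoms of $(R,H)$ with support $S$. An eliminated atom that is not shared occurs only in ground assertions with its own support. We may therefore sum these atoms out separately for each $S$, which gives

$$P(R,H)=\prod_{|S|\le k}P\big(\omega_S\mid(\omega_T)_{T\subsetneq S}\big).\tag{2}$$

Constants below may depend on the model and on any fixed parameter such as $r$, but not on $n$, which is assumed large. A quantity is *negligible* if it is $O(n^{-c})$ for every $c$. We write $\mathrm{Ent}$ for entropy.

### 3.2 The cost of an invalid elimination

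**Theorem 3.1.** *Consider an elimination from a directed model.*

*(a) If it is valid, then $e_r(n)=0$ for $r\ge k$.*

*(b) If it is invalid and the tables are generic, there is a constant $B$ such that, for every fixed $r\ge k$,*

$$\Omega(n^{-r/2})\le e_r(n)\le O(n^{B-r/B}).$$

*(c) If $k\le2$, the upper bound holds for all tables, including those with zero entries.*

In case (a), $H$ is empty and (2) is the required model. The factor for sets of size $j$ becomes a parfactor on ordered tuples after taking its $j!$-th root, as in group inversion [TFV+12]. Part (b) is proved in Sections 3.3–3.5. Part (c) and the following corollary are proved in Appendix A.

**Corollary 3.1.** *Fix a stochastic block model: vertices receive i.i.d. classes from a finite set, and edges appear independently with probabilities determined by the classes. For every $c$ there are graphs $G_1,\dots,G_N$ and coefficients $\beta_i(n)$ such that the law of the $n$-vertex graph is within $O(n^{-c})$ in total variation of*

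$$Q(G)\propto\exp\sum_i\beta_i(n)\,\#\{\text{copies of }G_i\text{ in }G\}.$$

Next we determine the exponent for *single-cause models*. These have the form (1), except that $epi$ has $m\ge2$ values and $sick(X)$ has $d+1$ values. We assume that the tables are positive and that the $m$ conditional distributions of $sick(X)$ are distinct. Dropping coordinate $0$, we regard these distributions as points $p_1,\dots,p_m$ of $\mathbb R^d\subset\mathbb P^d(\mathbb C)$. Their *Seshadri constant* [Dem92] is

$$\sigma=\inf_C\frac{\deg C}{\sum_i\operatorname{mult}_{p_i}C},$$

where $C$ ranges over the irreducible curves through at least one of the points.

**Theorem 3.2.** *Eliminate $epi$ from a single-cause model. For every fixed $r\ge2$,*

$$e_r(n)=\Omega\big(n^{-\lfloor\sigma(r-2)\rfloor/2}\big).$$

*For every $\sigma'<\sigma$ and every sufficiently large fixed $r$,*

$$e_r(n)=O\big(n^{-\sigma' r/2}\big).$$

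*For the numbers in (1), $e_{4j}(n)=\Theta(n^{1-j})$ for every $j\ge1$.*

If $d=1$, then $\sigma=1/m$. If $d=2$ and $m\ge10$, the statement that $\sigma=1/\sqrt m$ for very general points is the non-strict form of Nagata's conjecture, recently proved by OpenAI (see [Tev26]). For $d\ge3$ and $m$ large in terms of $d$, the very general value is $m^{-1/d}$ [Ope26]. The excluded real configurations have measure zero. In these cases, therefore, the exponent is asymptotically $r/(2m^{1/d})$ for almost all tables. Only this paragraph relies on those preprints.

The last theorem, proved in Appendix B, uses the same definition of $e_r(n)$ for an undirected model.

**Theorem 3.3.** *There is a fixed positive parfactor model, with two unary predicates and two logical variables, and a constant $c>0$, such that eliminating one of the predicates gives $e_r(n)\ge c$ for all large $n$ and all $r\le c\sqrt n$.*

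### 3.3 Decoding the eliminated variables

**Definition 3.4.** Let $Y=(Y_v)$ be polynomially many functions of the ground atoms, whose ranges $T_v$ lie in a fixed finite subset of $\mathbb R$. We call $Y$ *decodable* if there are estimators $f_v(R)$, of bounded order and bounded absolute value, such that

$$\|f_v-Y_v\|_q=O(n^{-1/2})$$

for every fixed $q\ge1$, uniformly in $v$.

Let $\hat Y_v(R)$ be a point of $T_v$ nearest to $f_v(R)$. By Markov's inequality and a union bound, $P(\hat Y\ne Y)$ is negligible. By Fano's inequality, so is $\mathrm{Ent}(Y\mid R)$. The remaining atoms are trivially decodable.

**Lemma 3.1.** *(i) A fixed function of boundedly many decodable variables is decodable.*

*(ii) Let $Y(\mathbf x,\mathbf y)$, indexed by tuples of distinct individuals, be decodable and given by a fixed function of the atoms over $\mathbf x\cup\mathbf y$. Then its conditional expectation given all atoms over $\mathbf x$ is decodable.*

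*Proof.* For (i), interpolate the function by a polynomial and apply it to the estimators. Polynomials are Lipschitz on bounded sets.

In (ii), the conditional expectation depends on neither $\mathbf y$ nor $n$, so it has a fixed finite range. Average the estimators over $\mathbf y$. By the triangle inequality, the result is within $O(n^{-1/2})$ in $L^q$ of the average of $Y(\mathbf x,\mathbf y)$. Given the atoms over $\mathbf x$, the terms with pairwise disjoint $\mathbf y$ are bounded and i.i.d. As in [Hoe63], the full average is an average of means of $\Omega(n)$ such terms. Each mean is within $O(n^{-1/2})$ in $L^q$ of the conditional expectation. □

**Lemma 3.2.** *For generic tables, $H$ is decodable.*

*Proof.* Let $v$ be a shared atom with support $S$. There is a directed path $v\to u_1\to\dots\to u_l$ in which $u_l$ is a remaining atom and every $u_i$ has support strictly containing $S$. Fix one pattern of such a path for each shared predicate.

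For an assignment $\eta$ to all atoms over $S$, put $t(\eta)=P(u_l=1\mid\eta)$. This is decodable by Lemma 3.1. It is also a polynomial in the table entries, obtained by summing over the ancestors of $u_l$ that are not over $S$.

Suppose $\eta(v)\ne\eta'(v)$. The predicates on the path are distinct. We can therefore choose tables under which $u_1$ is the indicator of $v=\eta(v)$ and each later $u_i$ is the indicator of $u_{i-1}=1$. For these tables the polynomial $t(\eta)-t(\eta')$ equals $1$.

There are finitely many such differences, so for generic tables none vanishes. The value of $v$ is then a function of $t(\eta)$, and Lemma 3.1(i) applies. □

### 3.4 Substituting the estimates

The next lemma treats $J$ as the length of a code for $R$ and $Y$ together, in the manner of two-part coding.

**Lemma 3.3.** *Let $Y$ be decodable and let*

$$J(R,Y)=J_0+\sum_i\alpha_i(R)\prod_{v\in V_i}\mathbf 1[Y_v=y_{iv}].$$

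*Here $J_0$ is a number, the $\alpha_i$ are non-negative and of bounded order, the $V_i$ have bounded size, and $\sum_i\max\alpha_i$ is polynomially bounded. Suppose that*

$$\gamma=\mathbb EJ-\mathrm{Ent}(R,Y)+\log\sum_R\sum_{Y\in\prod_vT_v}e^{-J(R,Y)}$$

*is bounded above by a negligible quantity. Then there is $B$ such that $e_r(n)=O(n^{B-r/B})$ for every fixed $r$.*

*Proof.* Fix an even $q$ and a bounded interval containing all the ranges and all values of the estimators. For each range $T$ and each $t\in T$, we construct a polynomial $\chi_t$ of degree at most $q|T|$ such that, on this interval,

$$\chi_t(y)\ge\mathbf 1[y\text{ rounds to }t],\qquad \big|\chi_t(y)-\mathbf 1[t'=t]\big|=O(|y-t'|^q)\quad(t'\in T).\tag{3}$$

Start with the Hermite polynomial whose difference from $\mathbf 1[t'=t]$ has a zero of multiplicity at least $q$ at each $t'$. It satisfies the second condition. Now add a large multiple of $\prod_{t'}(y-t')^q$. This product is at least a constant times $\operatorname{dist}(y,T)^q$, so both conditions hold.

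Obtain $F(R)$ from $J$ by replacing each $\mathbf 1[Y_v=t]$ with $\chi_t(f_v(R))$. There is an integer $b$, independent of $q$, such that $F$ has order $bq$ and $\sum_i\max\alpha_i\le n^b$. Since $\alpha_i\ge0$, the first part of (3) gives $F(R)\ge J(R,\hat Y(R))$ for every $R$. Hence

$$\sum_Re^{-F(R)}\le\sum_{R,Y}e^{-J(R,Y)}.$$

All substituted factors are bounded, so the second part of (3) gives $\mathbb E|F-J|=O(n^{b-q/2})$.

Let $\bar F$ be the average of $F$ over permutations of the population, and let $Q\propto e^{-\bar F}$. This is a model with $bq$ logical variables. Since $P$ is invariant, $\mathbb E\bar F=\mathbb EF$. By convexity, $\sum e^{-\bar F}\le\sum e^{-F}$. Therefore

$$
\begin{aligned}
\mathrm{KL}(P\,\|\,Q)&=\mathbb E\bar F+\log\sum_Re^{-\bar F(R)}-\mathrm{Ent}(R)\\
&\le\gamma+\mathrm{Ent}(Y\mid R)+O(n^{b-q/2}).
\end{aligned}
$$

Pinsker's inequality gives $e_{bq}(n)=O(n^{b/2-q/4})$. Take $B=4b$ and the largest even $q\le r/b$. If $r<2b$, the claimed bound is trivial. □

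For the upper bound in Theorem 3.1(b), take $Y=H$ and $J=-\log P(R,H)$. By (2), $J$ is a sum of $O(n^k)$ bounded non-negative terms. Expanding each over the values of its shared atoms gives the required form, and $\gamma=0$.

### 3.5 Why the repair cannot be exact

We first convert closeness in total variation into closeness of logarithms.

**Lemma 3.4.** *Assume that the tables are positive and $H$ is decodable. Let $Q$ be a positive model with a fixed number $r\ge k$ of logical variables, and put*

$$\varepsilon=\mathrm{TV}(P,Q)+P(\hat H\ne H),\qquad D=\log Q(R)-\log P(R,H).$$

*Let $\eta$ be an assignment to the atoms of $(R,H)$ over a fixed set $S$. If $\varepsilon$ is below a suitable constant, then $\mathbb E[D^2\mid\eta]^{1/2}=O(\varepsilon)$, uniformly in $Q$.*

*Proof.* We have

$$\mathbb E\min(1,|e^D-1|)\le P(\hat H\ne H)+\sum_R\big|Q(R)-P(R,\hat H(R))\big|\le2\varepsilon.$$

Also $\min(1,|D|)\le2\min(1,|e^D-1|)$, and $P(\eta)$ is a positive constant. So $\mathbb E[\min(1,|D|)\mid\eta]=O(\varepsilon)$.

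Condition on $\eta$. Generate each atom not over $S$ from an independent seed, which lists its value for every assignment to its parents. Each seed outcome has probability bounded below, and $D$ is a sum of functions of boundedly many seeds. For such sums, hypercontractivity [OD14, Chapter 10] gives $\|D\|_4\le C\|D\|_2$, with $C$ depending only on these two bounds. By the Paley–Zygmund inequality, $|D|\ge\|D\|_2/2$ with probability bounded below. Thus $\min(1,\|D\|_2/2)=O(\varepsilon)$. □

*Proof of the lower bound in Theorem 3.1(b).* Keep the notation of the lemma. We may assume that $\varepsilon$ is small. Let $v$ be a shared atom with support $S$, and let $\eta_0,\eta_1$ differ only at $v$. Write $\omega$ for the atoms of $(R,H)$ that are not over $S$.

Condition on $\eta_i$. The function $D(\eta_i,\omega)$ has order $r$ and is invariant under the permutations fixing $S$ pointwise. It is therefore an average of functions $\kappa_A$, indexed by the $r$-sets $A$ disjoint from $S$. Here $\kappa_A$ depends on the atoms over $S\cup A$, and any such permutation taking $A$ to $A'$ takes $\kappa_A$ to $\kappa_{A'}$.

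We now use Hoeffding's covariance argument [Hoe48]. Given the atoms over $S\cup(A\cap A')$, the variables $\kappa_A$ and $\kappa_{A'}$ are independent and have the same mean. Hence $\mathbb E[\kappa_A\kappa_{A'}\mid\eta_i]\ge0$. Keeping only the diagonal terms,

$$\mathbb E[D^2\mid\eta_i]\ge n^{-r}\,\mathbb E[\kappa_A^2\mid\eta_i].$$

Every extension of $\eta_i$ to $S\cup A$ has probability bounded below. Lemma 3.4 thus gives $\max|\kappa_A|=O(\varepsilon n^{r/2})$, and the same bound holds for $|D(\eta_i,\omega)|$ at *every* $\omega$. Since $Q$ does not depend on $v$, subtraction yields

$$\max_\omega\left|\log\frac{P(\eta_0,\omega)}{P(\eta_1,\omega)}\right|=O(\varepsilon n^{r/2}).$$

The left side exceeds $1$ for large $n$. Otherwise any estimate of $v$ from $R$ would fail with probability at least $\sum_\omega\min_iP(\eta_i,\omega)\ge P(\eta_0)/e$, contradicting Lemma 3.2. So $\varepsilon=\Omega(n^{-r/2})$. As $P(\hat H\ne H)$ is negligible, the bound follows. □

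### 3.6 The exponent for a single cause

We now prove Theorem 3.2. Here $H$ is the cause, with prior $(\pi_i)$. It is decodable by Lemma 3.1, because the $p_i$ are distinct.

Let $x\in\mathbb R^d$ list the frequencies of the values $1,\dots,d$ of $sick$. Put $x_0=1-\sum_{a\ge1}x_a$ and $\ell_i(x)=\sum_{a=0}^dx_a\log p_{ia}$. Then

$$\log P(R,H=i)=n\ell_i(x)+\log\pi_i.$$

The number of $r$-tuples of distinct individuals with given values is a product of falling factorials of the counts. Conversely, each count has order one. So the positive models with $r$ logical variables are exactly the distributions $Q(R)=e^{ng(x)}$ with $\deg g\le r$.

#### 3.6.1 The lower bound

**Lemma 3.5.** *Let $\nu\ge2$. Suppose that no polynomial of degree at most $r$ agrees with $\ell_i$ at $p_i$ in all derivatives of orders $0,\dots,\nu$, simultaneously for all $i$. Then $e_r(n)=\Omega(n^{1-\nu/2})$.*

*Proof.* The attainable lists of derivatives form a linear subspace, which is at positive distance from the desired list. So for every $g$, some derivative of some $g-\ell_i$ at $p_i$, of order at most $\nu$, has absolute value $\Omega(1)$.

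Apply Lemma 3.4 with $S=\emptyset$; we may again assume that $\varepsilon$ is small. Given $H=i$, the function $D$ is a polynomial of degree at most $r$ in $u=\sqrt n(x-p_i)$. The moments of $u$ converge to those of a nondegenerate Gaussian, whose Gram matrix of monomials is positive definite. Hence all coefficients of $D$ are $O(\varepsilon)$. Rescaling, the derivatives above are all $O(\varepsilon n^{\nu/2-1}+1/n)$. Thus $\varepsilon=\Omega(n^{1-\nu/2})$. □

Take $\nu=\lfloor\sigma(r-2)\rfloor+2$, and suppose that a polynomial $g$ as in the lemma exists. Its second partial derivatives have degree at most $r-2$ and multiplicity at least $\nu-1$ at every $p_i$.

A line through two of the points shows that $\sigma\le1/2$. Since also $\nu-1>\sigma(r-2)$, there is an irreducible curve $C$ with

$$\deg C<\sum_i\operatorname{mult}_{p_i}C,\qquad (r-2)\deg C<(\nu-1)\sum_i\operatorname{mult}_{p_i}C.$$

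By the first inequality, $C$ passes through at least two of the points. By the second and Bézout's theorem, all second partial derivatives of $g$ vanish on $C$. So $\nabla g$ is constant on the affine part of $C$. But

$$\nabla g(p_i)=\big(\log(p_{ia}/p_{i0})\big)_{a=1}^d$$

determines $p_i$, a contradiction. Lemma 3.5 now gives the first bound of Theorem 3.2.

#### 3.6.2 The upper bound

Let $\mathcal I$ be the ideal sheaf of the points in $\mathbb P^d$, and let $\rho_j$ be the Castelnuovo–Mumford regularity of $\mathcal I^j$. Cutkosky, Ein and Lazarsfeld [CEL01] prove that $\rho_j/j\to1/\sigma$. By Mumford's theorem on regularity, $\mathcal I^j(\rho_j)$ has vanishing first cohomology and is globally generated. Concretely, the polynomials of degree at most $\rho_j$ have two properties.

1. Their derivatives of order less than $j$ can be prescribed freely at all the $p_i$.
2. Those with multiplicity at least $j$ at all the $p_i$ have no other common zero, and they generate the $j$-th power of the maximal ideal locally at each $p_i$.

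Since the points are real, we may work with real polynomials.

Let $U$ be the sum of the squares of a basis of the space in property 2. Near $p_i$, each monomial of degree $j$ in $x-p_i$ is a combination of the basis elements with bounded coefficients. By compactness, $U(x)=\Theta(\min_i|x-p_i|^{2j})$ on the simplex of frequencies.

Put $\tilde\ell_i=\ell_i+(\log\pi_i)/n$. Property 1 gives $g_0$, of degree at most $\rho_{2j}$ and with bounded coefficients, such that $g_0-\tilde\ell_i=O(|x-p_i|^{2j})$ for every $i$. For a large constant $\lambda$, the polynomial $g=g_0-\lambda U$ satisfies, on the simplex,

$$g\le\max_i\tilde\ell_i,\qquad |g-\tilde\ell_i|=O(|x-p_i|^{2j}).$$

Thus $w(R)=e^{ng(x)}$ is at most $P(R)$ everywhere. By Jensen's inequality, its total mass $Z\le1$ satisfies

$$\log Z\ge\mathbb E\log\frac{w(R)}{P(R)}\ge-O\big(n\,\mathbb E|x-p_H|^{2j}\big)-\mathrm{Ent}(H\mid R)=-O(n^{1-j}).$$

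Both $P$ and $w/Z$ dominate $w$, so their distance is at most $1-Z$. We have shown that

$$e_r(n)=O(n^{1-j})\quad\text{whenever } r\ge\max(\rho_{2j},2\rho_j).\tag{4}$$

As $r$ grows we may take $j=(\sigma/2+o(1))r$, which gives the second bound.

#### 3.6.3 The epidemic example

For two points on a line, $\rho_j=2j$. So (4) gives $e_{4j}(n)=O(n^{1-j})$.

For the matching lower bound, apply Lemma 3.5 with $r=4j$ and $\nu=2j$. If a polynomial $g$ as in the lemma existed, $g''$ would be a constant multiple of $((x-p_1)(x-p_2))^{2j-1}$. It would then be symmetric about the midpoint $t=0.2005$. Integrating by parts,

$$0=\int_{p_1}^{p_2}(x-t)g''(x)\,dx=\ell_1(t)-\ell_2(t).$$

However, $\ell_1(t)<-1.3$ and $\ell_2(t)>-0.6$. This completes the proof of Theorem 3.2. □

## 4 Conclusion

For generic directed models, the condition of [BRA] separates the eliminations that parfactors with boundedly many logical variables can describe exactly from those they cannot. The latter can still be described to any inverse-polynomial accuracy.

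These are results about representation. The repaired model need not be cheaper to query, and total variation controls conditional queries only when the probability of the evidence is large compared with the error.

Two questions remain open. One is whether the upper bound holds for non-generic tables when $k\ge3$. The other is the exact exponent when the shared predicates have arguments.

## A Arbitrary Tables with Binary Predicates

Without genericity, hidden values may be interchangeable, and then they cannot be decoded. We decode only what is invariant under relabeling, and count the relabelings.

### A.1 A normal form

Let $k\le2$. Write $R_\emptyset$, $R_x$ and $R_{xy}$ for the remaining atoms with supports $\emptyset$, $\{x\}$ and $\{x,y\}$, the last listed relative to the ordered pair $(x,y)$.

Let $\theta$ be the assignment to all nullary atoms. Given $\theta$, call the assignment to the unary atoms of $x$ its *class* $z_x$. Discard the values of $\theta$, and the classes, of probability zero. Let $W_{ab}$ be the law of $R_{xy}$ given classes $a,b$. Merge classes whose rows in $W$ are equal. Their columns are also equal, since $W_{ba}$ is the mirror image of $W_{ab}$.

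Each $\theta$ now determines a triple $(\pi,\mu,W)$: class probabilities $\pi_a>0$, laws $\mu_a$ of $R_x$ given the class, and a matrix $W$ with distinct rows. Merge the values of $\theta$ whose triples are isomorphic, using fixed isomorphisms. Then

$$P(R,\theta,z)=P(\theta,R_\emptyset)\prod_x\pi_{z_x}\,\mu_{z_x}(R_x)\prod_{x<y}W_{z_xz_y}(R_{xy}).\tag{5}$$

Let $m\ge2$ bound the number of classes, and let $g_\theta\le m!$ be the number of automorphisms of the triple. Let $Y$ consist of $\theta$ and the coordinates of

$$\mathbf 1[z_x=z_y],\qquad W_{z_xz_y},\qquad\pi_{z_x},\qquad\mu_{z_x}\tag{6}$$

for all $x,y$, including $x=y$.

**Lemma A.1.** *$Y$ is decodable.*

*Proof.* Every step uses Lemma 3.1. Fix a value $t$ of $R_{xy}$. Put $M=(W_{ab}(t))$, $\Delta=\operatorname{diag}(\pi)$ and $N=\Delta^{1/2}M\Delta^{1/2}$. For $l\ge1$, let

$$M_l=M(\Delta M^\top\Delta M)^l=\Delta^{-1/2}(NN^\top)^lN\Delta^{-1/2}.$$

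Its $(z_x,z_y)$ entry is the conditional probability, given the atoms over $\{x,y\}$, that

$$R_{xu_1}=R_{u_2u_1}=R_{u_2u_3}=\dots=R_{u_{2l}y}=t$$

for fresh individuals $u_1,\dots,u_{2l}$. This holds also for $x=y$, since the pairs involved are still distinct. So the entry is decodable.

Choose a polynomial $\varphi$ with $\varphi(0)=0$ that equals $1$ at every nonzero eigenvalue of $NN^\top$, for every $\theta$. Then $\varphi(NN^\top)N=N$. So $M$ is a linear combination of the $M_l$ with coefficients independent of $\theta$, and $W_{z_xz_y}$ is decodable.

Taking an expectation over a third individual, we decode $\sum_b\pi_b\|W_{z_xb}-W_{z_yb}\|^2$. This vanishes exactly when $z_x=z_y$. The expectations over $y$ of $\mathbf 1[z_x=z_y]$ and $\mathbf 1[z_x=z_y]\mathbf 1[R_y=s]$ then give $\pi_{z_x}$ and $\pi_{z_x}\mu_{z_x}(s)$.

Finally, the conditional law of (6) on $m$ individuals, given the nullary atoms, is decodable. A possible outcome with the largest number of classes displays the whole triple up to isomorphism. So this law determines $\theta$. □

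### A.2 The repair

Consider an arbitrary assignment to $Y$. A labeling $z$ of a set of individuals *explains* it on that set if, with the listed $\theta$, it produces the listed values of (6).

If every set of $m+2$ individuals has an explanation, then so does the whole population. Indeed, the listed equality is then an equivalence relation with at most $m$ classes. By considering $x$, $y$ and their two representatives, we see that the listed values depend only on these classes. An explanation on the representatives therefore extends to everyone.

*Proof of Theorem 3.1(c).* Every factor in (5) can be read from $(R,Y)$. Define

$$J=\sum_{\text{factors }f}\min(n^3,-\log f)+n^3\cdot\#\{\text{unexplained sets of size }m+2\}-\log g_\theta.$$

This has the form required by Lemma 3.3, with $J_0=-\log m!$. It remains to bound $\gamma$.

There are $e^{O(n^2)}$ assignments $(R,Y)$, so those incurring a term $n^3$ contribute negligibly to $\sum e^{-J}$. Any other assignment has an explanation $z$, and for every such $z$,

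$$e^{-J}=g_\theta P(R,\theta,z).$$

If $z$ uses all classes, the explanations are exactly its $g_\theta$ images under automorphisms. In that case $e^{-J}=P(R,Y)$. The assignments with an unused class contribute at most $m!\,\delta$, where $\delta$ is the exponentially small probability that some class is unused. Thus $\sum e^{-J}$ is at most $1$ plus a negligible term.

For large $n$, assignments of positive probability incur no term $n^3$. On them,

$$J+\log P(R,Y)=\log\big(\#\{\text{explanations}\}/g_\theta\big).$$

This vanishes when all classes are used, and is always at most $\log m!$. Hence $\mathbb EJ-\mathrm{Ent}(R,Y)\le\delta\log m!$, and Lemma 3.3 applies. □

*Proof of Corollary 3.1.* Let $w_{ab}$ be the edge probabilities, and let $z(X)$ be the class of $X$. Let $u(X,Y)$ be true with probability $\sqrt{w_{z(X)z(Y)}}$, and let $edge(X,Y)=u(X,Y)\wedge u(Y,X)$. Eliminating $z$ and $u$ leaves the block model.

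Take $Q$ from Theorem 3.1(c) with $r$ large, and condition it on $edge$ being symmetric. This only increases $Q$ on the support of $P$, so it does not increase the distance. An invariant function of order $r$ on graphs is a linear combination of counts of subgraphs with at most $r$ vertices. □

## B An Undirected Model without a Repair

*Proof of Theorem 3.3.* Take Boolean predicates $s$ and $h$, and the potentials

$$3^{-h(X)}\qquad\text{and}\qquad10^{-(s(X)-2h(X))(s(Y)-2h(Y))},$$

with $X,Y$ unconstrained. If $K$ atoms of $s$ and $L$ atoms of $h$ are true, the weight is $3^{-L}10^{-(K-2L)^2}$. After eliminating $h$, an assignment to $s$ has probability proportional to

$$w(K)=\sum_Lb(L)\,10^{-(K-2L)^2},$$

where $b$ is the mass function of the binomial distribution with parameters $n$ and $1/4$.

Since $\max b=O(n^{-1/2})$, we have $w(K)=O(n^{-1/2})$ for all $K$. In the window $|K-n/2|\le\sqrt n$, the local limit theorem gives $b(\lfloor K/2\rfloor)=\Theta(n^{-1/2})$. It also shows that a bounded shift of the argument changes this value by a factor $1+o(1)$. So, uniformly in the window,

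$$w(K)=(\tau_K+o(1))\,b(\lfloor K/2\rfloor),\qquad\tau_K=\sum_{i\equiv K\ (\mathrm{mod}\ 2)}10^{-i^2}.$$

Here $\tau_K>1$ for even $K$, and $1/5<\tau_K<1/4$ for odd $K$. In particular, every count in the window has probability $\Theta(n^{-1/2})$.

The window contains $\Theta(\sqrt n)$ disjoint triples $K,K+1,K+2$ with $K$ even. In each, $w$ is at least three times as large at either end as in the middle.

For a positive model with $r$ logical variables, $\log Q$ is a polynomial in $K$ of degree at most $r$. It is smaller in the middle than at both ends in at most $r$ triples, because each such triple contains a critical point. In every other triple, $Q/P$ in the middle is at least three times its value at one of the ends. So $|Q/P-1|\ge1/2$ at one of these two counts, which contributes $\Omega(n^{-1/2})$ to the distance.

For $r\le c\sqrt n$ with $c$ small, there are $\Omega(\sqrt n)$ such triples, and the distance is bounded below by a positive constant. □
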